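# A Sharp Square-Root Law for Probing Beams in Multiuser Bayesian ISAC with Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known general bounds on the number of beams in Bayesian integrated sensing and communication (ISAC) grow with the number of targets. In this paper, the worst-case number is studied for uniform linear arrays serving $K$ users that have arbitrary channels and treat probing as interference. Let $\Gamma=\sum_k\gamma_k/(1+\gamma_k)<K$, where $\gamma_k$ are the signal-to-interference-plus-noise ratio (SINR) targets. Every feasible design can be replaced by a feasible design with at most $\lceil\sqrt\Gamma\rceil$ probing beams, the same beampattern, and no less single-target angle information in any direction. For independent targets whose gains have zero mean and are independent of the angles, $K+\lceil\sqrt\Gamma\rceil$ beams therefore attain the optimal Bayesian Cramér–Rao bound (BCRB). This count is exact: for every choice of SINR targets, an instance with sufficiently large arrays and target count is constructed in which no fewer beams suffice. For independent targets with arbitrary gain means and uniformly bounded spatial-frequency densities, $\lceil2\sqrt K\rceil$ probing beams give a relative gap of $O(1/N_r)$, where $N_r$ is the receive-array size. This gap is uniform in the target and transmit-antenna counts. The proofs rest on a sharp bound for eigenvalue multiplicities of Fourier-truncated Sturm–Liouville operators.

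## I. Introduction

In downlink ISAC, one array transmits user data and illuminates targets. Dedicated probing beams may be added when the user beams provide too little sensing information. Their number determines the dimension of an optimal transmit subspace and the number of streams that must be generated.

For known target responses, the design can be restricted to the span of the channels, steering vectors, and steering derivatives [1]. Posterior uncertainty removes this reduction. Zhao et al. [2] show that, for a uniform linear array (ULA), the posterior steering moment has full rank, so no proper subspace preserves all responses. They search instead for a subspace adapted to each instance and certify it through covariance dual slacks. The search is motivated by the existence of a low-dimensional optimal support. The question addressed here is how large that support must be.

The available general answers count quadratic forms. Attiah and Yu [3] prove that $\lfloor\sqrt{K^2+d}\rfloor$ beams suffice when the sensing metric depends on $d$ such forms. For $M$ targets, $d\le(7M^2+M)/2$. For independent zero-mean gains one may take $d=M$, and Yao and Zhang [4] prove that $\sqrt M$ probing beams suffice. These bounds do not use the array geometry.

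The ULA geometry has been exploited through spectral factorization when the user channels are line-of-sight and only the beampattern matters [5], [6]. Without users, a reduction to one beam also follows from the classical Fejér–Riesz theorem and Bernstein's majorant inequality [7, Ch. IX]. These arguments do not extend directly to general channels, because refactoring a beam changes the signals received by the users. Table I compares the counting bounds with the present results.

**Table I. Beam counts when probing is treated as interference.**

| Result | Array | Targets | Total beams | Guarantee |
|---|---|---|---|---|
| [3] | any | any | $\lfloor\sqrt{K^2+d}\rfloor$ | optimal design |
| [4] | any | independent, zero mean | $K+\sqrt M$ | optimal design |
| Theorem 3 | ULA | independent, zero mean | $K+\lceil\sqrt\Gamma\rceil$ | optimal design, exact count |
| Theorem 4 | ULA | independent | $K+\lceil2\sqrt K\rceil$ | explicit gap bound |

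The full-rank moment that obstructs response preservation in [2] is used here to force low rank. When the aperture is translated, the sensing part of the dual slack varies quadratically. Its leading coefficient is a weighted steering moment and is therefore definite. A large kernel then requires quadratically many negative eigenvalues, whereas the SINR multipliers can compensate for fewer than $\Gamma$ of them.

The contributions are as follows.

- A truncated Sturm–Liouville matrix with nullity $n$ is shown to have at least $\lfloor(n-1)^2/4\rfloor$ negative eigenvalues. Equality is attained for every $n\ge2$.
- Every feasible ULA design is reduced to at most $\lceil\sqrt\Gamma\rceil$ probing beams. The reduction preserves the beampattern and does not depend on the posterior.
- For independent zero-mean gains, the worst-case number of beams needed for BCRB optimality is shown to equal $K+\lceil\sqrt\Gamma\rceil$.
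- For independent targets with nonzero gain means, as in the experiments of [2], an explicit gap bound is derived for designs with at most $\lceil2\sqrt K\rceil$ probing beams. The angular posteriors may overlap.

*Notation.* The nullity and the number of negative eigenvalues of a Hermitian matrix are $n_0(\cdot)$ and $n_-(\cdot)$. The mean of a function over $[-\pi,\pi]$ is $\langle\cdot\rangle$. Also, $[x]_+=\max\{x,0\}$, $\mathrm j^2=-1$, and PSD means positive semidefinite.

Section II gives the model. Section III bounds the probing rank, and Section IV derives the beam counts. Sections V and VI contain the discussion and conclusion. The extremal instances are constructed in the supplement.

## II. Bayesian ISAC Model and Problem Formulation

### A. Signal and Posterior State Model

The transmit and receive arrays are half-wavelength ULAs with $N$ and $N_r\ge2$ elements. With $\omega=\pi\sin\theta$ and $x_r=r-(N+1)/2$, the transmit steering vector is $[a(\omega)]_r=N^{-1/2}e^{\mathrm jx_r\omega}$. The receive vector $b(\omega)$ is defined in the same way. Hence

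$$\|b\|=1,\qquad b^Hb'=0,\qquad \|b'\|^2=\kappa:=(N_r^2-1)/12 .$$

The echo channel is $\sum_{m=1}^M\beta_mb(\omega_m)a^H(\omega_m)$. Phases are referenced to the array centers. When $N_r=N$, this channel coincides with that of [2].

A *design* consists of $K\ge1$ user beams $w_k$ and a probing covariance $Q_s\succeq0$. Its number of probing beams is $\operatorname{rank}Q_s$. Its total covariance is $Q=\sum_kQ_k+Q_s$, where $Q_k=w_kw_k^H$.

The response of a beam $w$ is $f_w(\omega)=\sum_rw_re^{-\mathrm jx_r\omega}$. For $Q=\sum_iv_iv_i^H$, define

$$p_Q=\sum_i|f_{v_i}|^2,\qquad u_Q=\sum_i\Im(\overline{f_{v_i}}f_{v_i}'),\qquad q_Q=\sum_i|f_{v_i}'|^2 .$$

These are real trigonometric polynomials of degree less than $N$, and they are linear in $Q$. The function $p_Q$ is the beampattern, and $\langle p_Q\rangle=\operatorname{tr}Q$.

### B. Bayesian Sensing Criterion

Let $t=(t_1,\ldots,t_M)$, where $t_m\in\mathbb R^3$ is a direction in the parameters $(\theta_m,\Re\beta_m,\Im\beta_m)$. Let $D_m(t_m)$ be the derivative of $\beta_mb(\omega_m)a^H(\omega_m)$ in that direction. The Bayesian information matrix $J(Q)$ is given by

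$$t^TJ(Q)t=t^TJ_0t+\alpha_s\,\mathbb E\Big\|\sum_mD_m(t_m)Q^{1/2}\Big\|_F^2, \tag{1}$$

where $J_0$ is the prior information and $\alpha_s>0$. The criterion $\Psi(Q)$ is the sum of the $M$ angle entries on the diagonal of $J(Q)^{-1}$. It is convex in $Q$.

**Assumption 1** *(Independent targets).* The pairs $(\theta_m,\beta_m)$ are independent and have densities satisfying the usual regularity conditions of the BCRB. Moreover, $0<\mathbb E|\beta_m|^2<\infty$ and $J_0\succ0$.

Under Assumption 1, $J_0$ is block diagonal. Let $J_m(Q)$ and $J_{0,m}$ be the $3\times3$ blocks of target $m$. Write $t_m=(t_\theta,\Re t_\beta,\Im t_\beta)$ and $\zeta=\pi t_\theta\beta_m\cos\theta_m$. Since $D_m(t_m)w=N^{-1/2}[(t_\beta f_w+\zeta f_w')b+\zeta f_wb']$,

$$t_m^T(J_m-J_{0,m})t_m=\frac{\alpha_s}{N}\mathbb E\Big[(|t_\beta|^2+\kappa|\zeta|^2)p_Q+2\Re\{\bar t_\beta\zeta(\tfrac12p_Q'+\mathrm ju_Q)\}+|\zeta|^2q_Q\Big], \tag{2}$$

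where the three functions are evaluated at $\omega_m$.

**Assumption 2** *(Zero-mean gains).* Assumption 1 holds, and each $\beta_m$ has zero mean and is independent of $\theta_m$.

This is the target model of [4]. All off-diagonal entries in the angle rows of $J$ then vanish, so

$$\Psi(Q)=\sum_m\big(I_m+A_m\,\mathcal E_m(\kappa p_Q+q_Q)\big)^{-1}. \tag{3}$$

Here $I_m$ is the prior angle information, $A_m=\alpha_s\mathbb E|\beta_m|^2/N$, and $\mathcal E_m(y)=\mathbb E[\pi^2\cos^2\theta_m\,y(\omega_m)]$.

### C. Full-Space BCRB Covariance Design

User $k$ has channel $h_k$, noise power $\sigma_k^2>0$, and SINR target $\gamma_k>0$. Put $H=[h_1,\ldots,h_K]$ and $\bar\gamma_k=\gamma_k/(1+\gamma_k)$. With probing treated as interference, the SINR constraints are

$$\bar\gamma_k^{-1}h_k^HQ_kh_k-h_k^HQh_k\ge\sigma_k^2,\qquad k=1,\ldots,K. \tag{4}$$

The design problem is

$$\Psi^\star=\min\{\Psi(Q):\ Q_1,\ldots,Q_K,Q_s\succeq0,\ (4),\ \operatorname{tr}Q\le P\}. \tag{5}$$

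It is assumed feasible. Allowing user blocks of higher rank loses nothing, by Lemma 2 below. The problem has a *strict power margin* if (4) can be met with power below $P$.

The results are expressed through

$$\Gamma=\sum_k\bar\gamma_k,\qquad s_1=\big\lceil\sqrt\Gamma\big\rceil,\qquad s_2=\Big\lceil2\sqrt{\lceil\Gamma\rceil}\Big\rceil .$$

The quantity $\Gamma$ is the total effective bandwidth of the users, familiar from CDMA capacity analysis [8]. The integer $s_2$ is the largest $n$ with $\lfloor(n-1)^2/4\rfloor<\Gamma$. Also, $\lceil s_2/2\rceil=s_1\le\lceil\sqrt K\rceil$ and $s_2\le\lceil2\sqrt K\rceil$.

## III. Spectral Structure of the Dual Slack

### A. Eigenvalue Multiplicity

A Hermitian matrix $G$ is called a *Sturm–Liouville matrix* if

$$w^HGw=\big\langle\lambda|f_w|^2+\eta\,\Im(\overline{f_w}f_w')-\rho|f_w'|^2\big\rangle \tag{6}$$

for real integrable functions $\lambda,\eta,\rho$, with $\rho\ge0$ and $\langle\rho\rangle>0$. It is called *real* if one can take $\eta=0$.

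A counting lemma is needed first. Its proof uses the sign characteristic of Hermitian matrix polynomials [9]. Related inertia bounds are studied in [10].

**Lemma 1** *(Real eigenvalues of a quadratic pencil).* Let $G(\sigma)=G_0+\sigma G_1-\sigma^2R$ have Hermitian coefficients, with $R\succ0$. For distinct points $\sigma_i$ in an interval $(\sigma_-,\sigma_+)$,

$$\sum_in_0(G(\sigma_i))\le n_-(G(\sigma_-))+n_-(G(\sigma_+)).$$

*Proof.* Let $v_i\in V_i:=\ker G(\sigma_i)$. For $i\ne l$, the quadratic polynomial $v_i^HG(\sigma)v_l$ vanishes at $\sigma_i$ and $\sigma_l$. It therefore equals $-(\sigma-\sigma_i)(\sigma-\sigma_l)v_i^HRv_l$. The terms with $i=l$ are expanded at $\sigma_i$. For $v=\sum_iv_i$, this gives

$$v^HG(\sigma)v=\sum_i(\sigma-\sigma_i)\,v_i^HG'(\sigma_i)v_i-\Big\|R^{1/2}\sum_i(\sigma-\sigma_i)v_i\Big\|^2. \tag{7}$$

Split $V_i=V_i^+\oplus V_i^-$ so that $G'(\sigma_i)$ is positive definite on $V_i^+$ and negative semidefinite on $V_i^-$.

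If all $v_i\in V_i^+$, then (7) is negative at $\sigma_-$ unless every $v_i$ is zero. Hence $n_-(G(\sigma_-))\ge\sum_i\dim V_i^+$.

If all $v_i\in V_i^-$, then (7) is nonpositive at $\sigma_+$. Suppose it is zero. The vectors $z_i=(\sigma_+-\sigma_i)v_i$ then satisfy $z_i^HG'(\sigma_i)z_i=0$ and $\sum_iz_i=0$. Applying (7) to them gives $\sum_i\sigma_iz_i=0$. Repetition gives $\sum_i\sigma_i^kz_i=0$ for all $k\ge0$, so every $z_i$ is zero. Hence $n_-(G(\sigma_+))\ge\sum_i\dim V_i^-$. ∎

**Theorem 1** *(Sharp multiplicity bound).* Every Sturm–Liouville matrix satisfies

$$n_-(G)\ge\big\lfloor(n_0(G)-1)^2/4\big\rfloor .$$

For every $n\ge2$, equality holds for a real Sturm–Liouville matrix with nullity $n$.

*Proof.* Define $G(\sigma)$ by replacing $f_w$ with $e^{-\mathrm j\sigma\omega}f_w$ in (6). This is a Hermitian quadratic pencil with $G(0)=G$ and $w^HRw=\langle\rho|f_w|^2\rangle$. A nonzero response has finitely many zeros in $[-\pi,\pi]$, so $R\succ0$. This is the weighted form of [2, Prop. 1].

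The matrices $G(\sigma)$ and $G(\sigma+1)$ share a principal submatrix of order $N-1$. By eigenvalue interlacing, their nullities differ by at most two, and their negative indices differ by at most one.

Let $n=n_0(G)\ge1$ and $h=\lceil n/2\rceil$. Lemma 1, applied to the integers in $(-h,h)$, gives

$$\sum_{|k|<h}(n-2|k|)\le2\big(n_-(G)+h\big).$$

If $n=2h$, the left side is $2h^2$, so $n_-(G)\ge h(h-1)$. If $n=2h-1$, it is $2h^2-2h+1$, so $n_-(G)\ge(h-1)^2$ by integrality. The case $n=0$ is trivial. Equality is established by Proposition S1. ∎

For example, take $N=4$, $\rho=1$, $\eta=0$, and $\lambda=\frac14-4\cos3\omega$. Then $G=-2(e_1+e_4)(e_1+e_4)^T$, which has $n_0=3$ and $n_-=1$.

### B. Rank of the Probing Covariance

The next lemma uses the rank-one recovery of [11], also used in [2]. A proof is included for completeness.

**Lemma 2** *(Interference-free probing).* If PSD blocks satisfy (4), then their total covariance is realized by a design that satisfies (4) and $Q_sH=0$.

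*Proof.* Among the PSD decompositions of $Q$ that satisfy (4), maximize $\sum_kh_k^HQ_kh_k$. Set $w_k=Q_kh_k/(h_k^HQ_kh_k)^{1/2}$, and move the PSD matrix $Q_k-w_kw_k^H$ into $Q_s$. The result is another maximizer. If $h_k^HQ_sh_k>0$ for some $k$, moving $Q_s$ into $Q_k$ preserves (4) and increases the sum. Thus $Q_sH=0$. ∎

**Proposition 1** *(Probing rank at an optimum).* Let $\Phi$ be a convex, continuously differentiable function of the total covariance. Suppose $Q$ minimizes $\Phi$ over PSD blocks satisfying (4), and $G=\nabla\Phi(Q)$ is a Sturm–Liouville matrix.

1. The covariance $Q$ is realized by a design that satisfies (4) and has at most $s_2$ probing beams.
2. If $G$ is real, some design satisfying (4) has at most $s_1$ probing beams and the same $p_Q$ and $q_Q$.

*Proof.* Use the design of Lemma 2. Scaling it up makes (4) strict, so multipliers $\mu_k\ge0$ exist. The optimality conditions include

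$$G_s:=G+\sum_k\mu_kh_kh_k^H\succeq0,\qquad G_k:=G_s-\mu_k\bar\gamma_k^{-1}h_kh_k^H\succeq0,\qquad G_sQ_s=0. \tag{8}$$

First, $n_-(G)<\Gamma$. This is clear if $n_-(G)=0$. Otherwise, let the columns of $E$ span a maximal negative subspace of $G$. By (8), $G_sv=0$ implies $\mu_kh_k^Hv=0$ for all $k$, and hence $Gv=0$. Thus $E^HG_sE\succ0$, and the basis can be chosen so that $E^HG_sE=I$. Then $G_k\succeq0$ gives $\mu_k\|E^Hh_k\|^2\le\bar\gamma_k$. Consequently,

$$0>\operatorname{tr}(E^HGE)=n_-(G)-\sum_k\mu_k\|E^Hh_k\|^2\ge n_-(G)-\Gamma .$$

Theorem 1 now gives $n_0(G)\le s_2$. Since $G_sQ_s=0$ and $Q_sH=0$, the range $S$ of $Q_s$ lies in $\ker G$. This proves the first statement.

For the second, let $w^\#$ be the reversed conjugate of $w$, so that $f_{w^\#}=\overline{f_w}$. When $G$ is real, its kernel is invariant under this map. Suppose $2\dim S-n_0(G)\ge2$. Then $S\cap S^\#$ has dimension at least two and is invariant. It therefore contains independent vectors $v_1,v_2$ with real responses.

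The matrix $\Delta=\mathrm j(v_1v_2^H-v_2v_1^H)$ satisfies $p_\Delta=q_\Delta=0$ and $\Delta H=0$. For a suitable real $t$, the matrix $Q_s+t\Delta$ is PSD and has a smaller range. The step can be repeated until $\dim S\le\lceil n_0(G)/2\rceil\le s_1$. ∎

## IV. The Square-Root Law

### A. Reduction without a Posterior

**Theorem 2** *(Universal beam reduction).* Let a design with total covariance $Q$ satisfy (4). Then there are designs $\widetilde Q$ satisfying (4) with each of the following properties.

1. At most $s_1$ probing beams are used, $p_{\widetilde Q}=p_Q$, and $q_{\widetilde Q}\ge q_Q$ at every $\omega$.
2. At most $s_2$ probing beams are used, $p_{\widetilde Q}=p_Q$, $u_{\widetilde Q}=u_Q$, and $q_{\widetilde Q}\ge q_Q$ at every $\omega$.

*Proof.* Take $\chi=0$ for the first statement and $\chi=1$ for the second. For $0<\tau\le1$, define

$$\Phi_\tau(X)=\big\langle(p_X-p_Q)^2+\chi(u_X-u_Q)^2+[q_Q-q_X]_+^2\big\rangle-\tau\langle q_X\rangle .$$

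This function is convex and continuously differentiable. For $X\succeq0$,

$$\Phi_\tau(X)\ge(\operatorname{tr}X-\operatorname{tr}Q)^2-N^2\operatorname{tr}X,$$

while $\Phi_\tau(Q)\le0$. Hence minimizers $X_\tau$ subject to (4) exist and are bounded uniformly in $\tau$. Their three penalty terms are $O(\tau)$.

The gradient at $X_\tau$ has the form (6) with $\rho=\tau+2[q_Q-q_{X_\tau}]_+>0$. It is real when $\chi=0$. Proposition 1 supplies designs with the required number of probing beams and the same penalty terms. Their beam vectors are bounded. Any limit point as $\tau\to0$ has the stated properties. ∎

Both reductions preserve the transmit power. By (2), the first does not decrease the single-target angle information at any target state. The second does not decrease the whole $3\times3$ single-target information matrix in the PSD order.

### B. Exact Counts for Zero-Mean Gains

**Theorem 3** *(Worst-case optimal support).* Suppose Assumption 2 holds.

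1. Problem (5) has an optimal design with at most $K+s_1$ beams.
2. Under a strict power margin, every optimal total covariance has rank at most $K+s_2$.
3. Both bounds are attained for every $K\ge1$ and all positive $\gamma_k$ and $\sigma_k^2$. More precisely, there are $N$, $N_r$, channels, a budget with strict power margin, and $M=2N-1$ Gaussian target posteriors for which the smallest and largest optimal ranks are $K+s_1$ and $K+s_2$.

*Proof.* An optimum exists by compactness. The first statement follows from Theorem 2(1) and (3).

Under a strict margin, every optimum minimizes $\Psi(Q)+\nu\operatorname{tr}Q$ subject to (4), for some $\nu\ge0$. By (3), the gradient of this function has the form (6). Its weight $\rho$ is a positive combination of the densities that represent the functionals $\mathcal E_m$. Proposition 1(1) gives the second statement.

The third statement is proved in Section S2. ∎

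**Remark 1** *(Other criteria).* The first statement holds for any continuous objective that is nondecreasing in the individual angle bounds. It also holds when the expectations $\mathcal E_m$ in (3) are replaced by sample averages. Adjoining the channel span gives an optimal subspace of dimension at most $2K+s_1$.

### C. Gap Bound for Nonzero-Mean Gains

Nonzero gain means couple the targets in (1). The coupling is controlled by the spread of each posterior across the receive beams. Let $\Pi(\omega)=bb^H+\kappa^{-1}b'b'^H$ be the projector onto the span of $b$ and $b'$, and define

$$\delta=\max_m\|\mathbb E\,\Pi(\omega_m)\|_2 .$$

**Theorem 4** *(Near-optimality for independent targets).* Suppose Assumption 1 holds and $\delta<1$. Then (5) has a feasible design $\widetilde Q$ with at most $s_2$ probing beams and

$$\frac{\Psi(\widetilde Q)-\Psi^\star}{\Psi(\widetilde Q)}\le\varepsilon:=\frac{(M-1)\delta^2}{1+(M-2)\delta}\le\min\{\delta,(M-1)\delta^2\}.$$

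If the density of each $\omega_m$ is at most $\rho_{\max}$ outside a set of probability at most $\delta_0$, then $\delta\le8\pi\rho_{\max}/N_r+\delta_0$.

*Proof.* Fix $Q$ and $t$. Put $Y_m=\sqrt{\alpha_s}D_m(t_m)Q^{1/2}$ and $y_m=\|\mathbb EY_m\|_F^2$. Since $Y_m=\Pi(\omega_m)Y_m$, every deterministic matrix $Z$ satisfies

$$|\operatorname{tr}(Z^H\mathbb EY_m)|^2\le\mathbb E\|\Pi(\omega_m)Z\|_F^2\;\mathbb E\|Y_m\|_F^2\le\delta\|Z\|_F^2\,\mathbb E\|Y_m\|_F^2 .$$

Thus $y_m\le\delta\,t_m^TJ_mt_m$. With $y=\|\sum_m\mathbb EY_m\|_F^2$, independence gives, for each $i$,

$$t^TJt=\sum_m(t_m^TJ_mt_m-y_m)+y\ \ge\ t_i^TJ_it_i-y_i+y+\frac{1-\delta}{\delta}\sum_{m\ne i}y_m .$$

The triangle inequality gives $\sqrt{y_i}\le\sqrt y+\sum_{m\ne i}\sqrt{y_m}$. By Cauchy–Schwarz,

$$y_i\le\Big(1+\frac{(M-1)\delta}{1-\delta}\Big)\Big(y+\frac{1-\delta}{\delta}\sum_{m\ne i}y_m\Big).$$

Combining these inequalities yields $t^TJt\ge(1-\varepsilon)\,t_i^TJ_it_i$.

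The reciprocal of the $i$th angle entry of $J^{-1}$ is the minimum of $t^TJt$ over directions whose $i$th angle component equals one. Therefore $\Psi_{\rm d}(Q):=\sum_m[J_m(Q)^{-1}]_{11}$ satisfies

$$(1-\varepsilon)\Psi(Q)\le\Psi_{\rm d}(Q)\le\Psi(Q).$$

Apply Theorem 2(2) to an optimum $Q^\star$. By (2), $\Psi_{\rm d}(\widetilde Q)\le\Psi_{\rm d}(Q^\star)$. Hence $(1-\varepsilon)\Psi(\widetilde Q)\le\Psi^\star$.

Finally, $\int_{-\pi}^{\pi}\Pi(\omega)\,d\omega$ is diagonal. Its entries are $2\pi(1+z_r^2/\kappa)/N_r$, where $z_r$ are the centered receive indices. Since $z_r^2\le3\kappa$ and $\Pi\preceq I$, the bound on $\delta$ follows. ∎

## V. Discussion and Scope

The upper bounds hold for all channels and array sizes, but the transmit array must be a ULA. They complement the bound of [3], which remains smaller when there are few targets. When all $\gamma_k>K-1$, one has $\lceil\Gamma\rceil=K$, and the exact worst case under Assumption 2 is $K+\lceil\sqrt K\rceil$. When $\Gamma\le1$, one probing beam suffices under that assumption, however many users and targets are present.

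The extremal instances use specially constructed channels, a large transmit array, and a sufficiently large receive array. Attainment under the additional restriction $N_r=N$ is not claimed. For several targets with nonzero gain means, a gap bound is proved rather than exact optimality. Theorems 3 and 4 do not cover correlated targets.

The results bound the dimension of an optimal support. They do not bound the number of expansions made by the algorithm of [2]. No numerical experiments are used.

## VI. Conclusion

The worst-case number of beams was determined for multiuser Bayesian ISAC with ULAs, independent zero-mean gains, and no cancellation of probing interference. It equals $K+\lceil\sqrt\Gamma\rceil$, so the probing cost is governed by the effective bandwidth of the users. For independent targets with arbitrary gain means, at most twice as many probing beams give a relative gap that vanishes as the receive array grows, uniformly over posteriors with a common density bound.

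# Supplementary Material

## S1. Extremal Sturm–Liouville Matrices

Throughout, $n\ge2$ and $g=\lfloor(n-1)^2/4\rfloor$. Let $\mathcal P_N$ be the $N$-dimensional real space of real-valued responses. A real Sturm–Liouville matrix has the same inertia as its quadratic form on $\mathcal P_N$. Beams are identified with their responses, and

$$[f,h]:=\kappa fh+f'h' .$$

**Proposition S1** *(Extremal matrices).* There are arbitrarily large $N$ with the following property. For every sufficiently large $\kappa$, there is a trigonometric polynomial $\rho>0$ of degree less than $N$ such that the matrix defined by

$$w^HGw=\kappa\|w\|^2-\big\langle\rho\,(\kappa|f_w|^2+|f_w'|^2)\big\rangle \tag{S1}$$

has $n_0(G)=n$ and $n_-(G)=g$. For a basis $v_1,\ldots,v_n\in\mathcal P_N$ of its kernel, the functions $[v_i,v_l]$, $i\le l$, are linearly independent.

### A. Regular Kernels

Consider a smooth family of real quadratic forms indexed by $\xi$. It is *regular of type $(n,k)$* at $\xi_0$ if two conditions hold. The form at $\xi_0$ has nullity $n$ and negative index $k$. Its first-order variations in $\xi$, restricted to the kernel, give all quadratic forms on the kernel.

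This is the Arnold transversality condition of [12]. It is invariant under smooth changes of basis and is preserved when the family is enlarged.

**Lemma S1** *(Lifting a regular kernel).* Let $A(\xi)$ and $B(\xi,\epsilon)$ be smooth families, with $A$ of constant rank. Suppose the restriction of $B(\xi,0)$ to $\ker A(\xi)$, in a smooth basis, is regular of type $(n,k)$ at $\xi_0$. Then, for every small $\epsilon>0$, the family $A+\epsilon B(\cdot,\epsilon)$ is regular of type $(n,k+n_-(A))$ at some $\xi_\epsilon$, and $\xi_\epsilon\to\xi_0$.

*Proof.* Eliminate the nonsingular block of $A$ by a Schur complement. The remainder is $\epsilon$ times a smooth family that equals the given restriction at $\epsilon=0$. Eliminate the nonsingular block of that restriction as well. This leaves $\epsilon F(\xi,\epsilon)$, where $F$ is smooth, symmetric, and of order $n$.

We have $F(\xi_0,0)=0$, and $\partial_\xi F(\xi_0,0)$ is onto. The implicit function theorem gives $\xi_\epsilon$ at which $F=0$ and the derivative is onto. Both eliminations are smooth congruences, and the eliminated blocks keep their inertia. ∎

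### B. A Real Solution of a Bilinear System

For $0\le i,l<n$, define

$$F_{il}(c,\Lambda)=\sum_{r=0}^gc_r\Lambda_{r+i+l}\Big(\frac1{r+i+1}+\frac1{r+l+1}\Big).$$

The next proof separates scales, as in degeneration constructions of real algebraic geometry [13].

**Lemma S2** *(Hankel solution with real roots).* There are real $c_0,\ldots,c_g$, $\Lambda_0,\ldots,\Lambda_{g+2n-2}$, and $\ell_0,\ldots,\ell_{2n-2}$ with the following properties.

1. $F_{il}(c,\Lambda)=\ell_{i+l}$, and the derivative of $F$ is onto the symmetric matrices.
2. The Hankel matrix $[\ell_{i+l}]$ is positive definite.
3. The polynomial $C(t)=\sum_rc_rt^r$ has $g$ simple positive roots.

*Proof.* **Grouping.** Put $a_*=\lfloor(n-1)/2\rfloor$. For $a=0,\ldots,n-1$, define

$$(D_a,I_a)=\begin{cases}(\{2a,2a+1\},\ \{0,\ldots,a\}),&a<a_*,\\ (\{2a\},\ \{0,\ldots,a\}),&a=a_*,\\ (\{2a-1,2a\},\ \{a,\ldots,n-1\}),&a>a_*.\end{cases}$$

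The sets $D_a$ partition $\{0,\ldots,2n-2\}$. For $d\in D_a$, the pairs $\{i,d-i\}$ with $i\in I_a$ list each unordered index pair on antidiagonal $d$ exactly once.

Let $e_a=|I_a|-1=\min\{a,n-1-a\}$, so that $\sum_ae_a=g$. Set

$$r_0=0,\qquad r_{a+1}=r_a+e_a,\qquad B_a=\{r_a,\ldots,r_{a+1}\},\qquad M_a=B_a+D_a .$$

Consecutive sets $B_a$ share one endpoint. The sets $M_a$ are consecutive intervals that partition $\{0,\ldots,g+2n-2\}$.

**Solution on one group.** For $r\in B_a$ and $m\in M_a$, put

$$\hat c_r=\zeta_a\frac{\prod_{i\in I_a}(r+i+1)}{\prod_{r'\in B_a\setminus\{r\}}(r-r')},\qquad \hat\Lambda_m=\zeta_a^{-1}\frac{\prod_{i\in I_a}(m-i+1)}{\prod_{r'\in B_a}(m+r'+2)} .$$

The nonzero constants $\zeta_a$ are chosen successively so that the definitions of $\hat c_r$ agree at shared endpoints. All these numbers are nonzero.

Fix $d\in D_a$, and write $U_r=(r+1)(r+d+1)$ and $V_i=i(d-i)$. Then

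$$(r+i+1)(r+d-i+1)=U_r+V_i,\qquad U_r-U_{r'}=(r-r')(r+r'+d+2).$$

For $i\in I_a$, it follows that

$$\sum_{r\in B_a}\hat c_r\hat\Lambda_{r+d}\,\frac{2r+d+2}{U_r+V_i}=\sum_{r\in B_a}\frac{\prod_{i'\in I_a\setminus\{i\}}(U_r+V_{i'})}{\prod_{r'\in B_a\setminus\{r\}}(U_r-U_{r'})}=1. \tag{S2}$$

The last sum is the divided difference of a monic polynomial of degree $e_a$ at $e_a+1$ nodes. The left side is the part of $F_{i,d-i}(\hat c,\hat\Lambda)$ with $r\in B_a$.

The derivative of all the left sides in (S2), with respect to $(\hat c,\hat\Lambda)$, is onto. Indeed, for each $d$, they are obtained from the products $\hat c_r\hat\Lambda_{r+d}$ through a scaled nonsingular Cauchy matrix. Regard these products as edges of a bipartite graph on the variables. Each group forms a path or a matching and shares at most one vertex with the earlier groups. The graph is therefore a forest, so the products can be varied independently.

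**Roots on one group.** We have

$$\sum_{r\in B_a}\hat c_ry^r=\frac{\zeta_a}{e_a!}\prod_{i\in I_a}\Big(y\frac d{dy}+i+1\Big)\big[y^{r_a}(y-1)^{e_a}\big].$$

Each factor maps $h$ to $y^{-i}(y^{i+1}h)'$. By Rolle's theorem, it preserves the total of $e_a$ positive roots. It lowers their multiplicities by one and creates only simple new roots. After $e_a+1$ factors, all $e_a$ positive roots are simple.

**Separation of scales.** Define integer sequences with $\phi(0)=\psi(0)=0$ by

$$\phi(r+1)-\phi(r)=2a\quad(r,r+1\in B_a),$$

$$\psi(m+1)-\psi(m)=a+a'\quad(m\in M_a,\ m+1\in M_{a'}).$$

Set $c_r=\tau^{\phi(r)}\hat c_r$ and $\Lambda_m=\tau^{-\psi(m)}\hat\Lambda_m$.

For $d\in D_a$, the exponent $\phi(r)-\psi(r+d)$ is minimal exactly on $B_a$. To see this, consider a step from $r$ to $r+1$ within $B_b$.

- If $b=a$, the increment is zero.
- If $b<a$, then $r+d\ge\min M_b$, so the increment is nonpositive. It is negative when $r+1=r_a$, because then $r+d+1\in M_a$.
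- If $b>a$, then $r+d+1\le\max M_b$, so the increment is nonnegative. It is positive when $r=r_{a+1}$, because then $r+d\in M_a$.

Denote the minimum by $-\chi(d)$. If $d\in D_a$ and $d+1\in D_{a'}$, evaluation at $r=r_{a+1}$ gives $\chi(d+1)-\chi(d)=a+a'$. Each $D_a$ has at most two elements, so $\chi$ is strictly convex.

The expressions $\tau^{\chi(i+l)}F_{il}$ are thus polynomials in $(\tau,\hat c,\hat\Lambda)$. At $\tau=0$, they reduce to the left sides of (S2). By the implicit function theorem, for small $\tau>0$, a small change of $(\hat c,\hat\Lambda)$ makes them all equal to one, with derivative still onto. This proves the first property with $\ell_d=\tau^{-\chi(d)}$.

Strict convexity gives $\ell_{i+l}/\sqrt{\ell_{2i}\ell_{2l}}\to0$ for $i\ne l$ as $\tau\to0$. This proves the second property.

Finally, $\phi(r)-2ar$ is minimal exactly on $B_a$. After normalization, $C(\tau^{-2a}y)$ therefore converges to the polynomial of group $a$. Hence $C$ has $e_a$ simple positive roots of order $\tau^{-2a}$ for each $a$. These account for all $g$ roots. ∎

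### C. Proof of Proposition S1

**Step 1: a polynomial model.** Let $N_0=g+n$. On real polynomials of degree less than $N_0$, put $\mathcal Df=(tf)'$. This map is invertible.

Regard $\Lambda$ and $\ell$ as linear functionals with $\Lambda(t^m)=\Lambda_m$ and $\ell(t^d)=\ell_d$. Fix $\ell$, and let $\xi=(c,\Lambda)$ vary near the solution of Lemma S2. Let $t_1,\ldots,t_g$ be the roots of $C$, and let $\operatorname{quo}$ denote the quotient in polynomial division. Define

$$A(f)=-\sum_{m=1}^g\big((\mathcal Df)(t_m)\big)^2,$$

$$B(f)=\Lambda\big(\operatorname{quo}(t(f^2)'+2f^2,\,C)\big)-\ell\big(\operatorname{quo}((\mathcal Df)^2,\,C^2)\big).$$

Then $n_-(A)=g$. A basis of $\ker A$ is

$$f_i=\sum_r\frac{c_rt^{r+i}}{r+i+1},\qquad \mathcal Df_i=Ct^i,\qquad 0\le i<n .$$

Since $t(f_if_l)'+2f_if_l=C\,(t^if_l+t^lf_i)$, the matrix of $B$ in this basis is $F_{il}-\ell_{i+l}$. It is regular of type $(n,0)$ at the solution.

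By Lemma S1, $A+\epsilon B$ is regular of type $(n,g)$ at a nearby parameter. Every member of this family has the shape

$$\mathcal L(f^2)-\mathcal R\big((\mathcal Df)^2\big) \tag{S3}$$

for linear functionals $\mathcal L$ and $\mathcal R$. Here

$$\mathcal R(h^2)=\sum_mh(t_m)^2+\epsilon\,\ell\big(\operatorname{quo}(h^2,C^2)\big).$$

The first term is PSD, and the second is positive definite on its kernel. Thus $\mathcal R(h^2)$ is positive definite for small $\epsilon$, uniformly near the solution.

**Step 2: transfer to responses.** The substitution $h(\omega)=\cos^{N_0-1}(\omega/2)\,f(\tan(\omega/2))$ identifies these polynomials with $\mathcal P_{N_0}$. It gives $\mathcal Df=\alpha_1h'+\alpha_0h$, with coefficients smooth on $(-\pi,\pi)$. The coefficient $\alpha_1=\sin\omega\,\cos^{1-N_0}(\omega/2)$ vanishes only at zero.

Any functional $\mathcal R$ is a combination of point evaluations, and $2hh'=(h^2)'$. Therefore every form (S3) can be written as

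$$\langle\lambda h^2-\rho h'^2\rangle \tag{S4}$$

with real trigonometric polynomials $\lambda$ and $\rho$.

For the form found in Step 1, $\rho$ can be chosen strictly positive. First subtract from $\mathcal R$ a small multiple of integration over $[1,2]$, and represent the positive definite remainder by Gauss quadrature. This represents $\mathcal R$ by a positive measure with compact, infinite support. The coefficient of $-h'^2$ is then also a positive measure with infinite support.

The Fourier coefficients of the latter measure, up to order $N_0-1$, lie in the interior of the cone of such coefficient vectors for positive measures. Strictly positive trigonometric polynomials generate a convex subset of this cone, which is dense by Fejér summation. That subset contains the interior, so the required $\rho>0$ exists.

Consequently, (S4) is regular of type $(n,g)$ at a point with $\rho>0$. Its parameters $\lambda$ and $\rho$ range over some fixed degree bound $d_0\ge N_0-1$.

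**Step 3: a constant leading coefficient.** By the Fejér–Riesz theorem, $\rho=|E(e^{\mathrm j\omega})|^2$, where $E$ has degree at most $d_0$ and no zeros in the closed unit disk.

The map $E\mapsto|E|^2$ is a submersion at this point. Indeed, if $\Re(\bar E\dot E)=0$ on the circle, then $\dot E/E$ is an imaginary constant, and surjectivity follows by counting dimensions. Hence $(\lambda,E)$ can be used as parameters without losing regularity.

For a large integer $L$, put

$$T(\omega)=\sqrt2\,\Re\big(e^{-\mathrm jL\omega}E(e^{\mathrm j\omega})\big),\qquad N=N_0+2L .$$

The argument of $e^{-\mathrm jL\omega}E$ decreases strictly, by $2\pi L$ over a period. Thus $T$ has $2L$ simple zeros $\omega^{(i)}$ per period. If $2L-2d_0\ge N_0$, then $T^2-\rho$ has no frequencies of magnitude below $N_0$. Integration by parts gives, for $h\in\mathcal P_{N_0}$,

$$\big\langle((Th)')^2\big\rangle=\langle\rho h'^2-TT''h^2\rangle .$$

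Choose a real trigonometric polynomial $\tilde\lambda$ of degree less than $N$ such that

$$\langle\tilde\lambda T^2y\rangle=\langle(\lambda-TT'')y\rangle$$

for every trigonometric polynomial $y$ of degree less than $N_0$. Multiplication by $T^2$ is injective, so the minimum-norm solution exists and is smooth in $(\lambda,E)$.

On $\mathcal P_N$, define

$$A(f)=\sum_if(\omega^{(i)})^2,\qquad B(f)=\langle\tilde\lambda f^2-f'^2\rangle .$$

Then $A\succeq0$, $\ker A=T\mathcal P_{N_0}$, and $B(Th)$ equals (S4). Apply Lemma S1. Every form $\epsilon^{-1}A+B$ belongs to the family $\langle\lambda f^2-f'^2\rangle$ with $\deg\lambda<N$. This family is therefore regular of type $(n,g)$ at some point. Since $L$ can be arbitrarily large, so can $N$.

**Step 4: the receive array.** Apply Lemma S1 with $A=0$ and

$$B(\lambda,\epsilon)=\langle\lambda f^2-(1-\epsilon\lambda)f'^2\rangle .$$

Take $\epsilon=1/\kappa$ and $\rho=1-\lambda/\kappa$. For large $\kappa$, $\rho$ is positive and the form equals (S1).

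Its variation on the kernel has entries $\kappa^{-1}\langle\dot\lambda\,[v_i,v_l]\rangle$. Regularity therefore implies that the functions $[v_i,v_l]$, $i\le l$, are linearly independent. ∎

## S2. Proof of Theorem 3(3)

Let $n=s_2$, so that $g<\Gamma<K$. Apply Proposition S1 with $N>n(2Kn+n^2)$. Choose $N_r$ large enough for that proposition and for $\kappa>N^2$. Let $G$ be the resulting matrix, $V=[v_1,\ldots,v_n]$, and $\mathcal V=\ker G$.

### A. Coupling of the Users

We first construct a real symmetric matrix $\Xi\succ0$ with three properties:

- its diagonal is $(\bar\gamma_k)$;
- it has $g$ eigenvalues above one and $K-g$ below one;
- $d_k:=[\Xi-\Xi^2]_{kk}>0$ for all $k$.

Horn's theorem [14] states that if a real vector majorizes another, then they are the spectrum and diagonal of a real symmetric matrix. It is used for a related user-capacity problem in [8].

Order the $\bar\gamma_k$ decreasingly, and put $\vartheta=(\Gamma-g)/\sum_{k>g}\bar\gamma_k\in(0,1]$. The vector consisting of $g$ ones followed by $\vartheta\bar\gamma_{g+1},\ldots,\vartheta\bar\gamma_K$ majorizes $(\bar\gamma_k)$. Let $\Xi_0$ have this spectrum and diagonal $(\bar\gamma_k)$.

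The matrix $\Xi_0-\Xi_0^2$ is PSD. A zero diagonal entry would make a coordinate vector an eigenvector of $\Xi_0$ with eigenvalue one, contradicting $\bar\gamma_k<1$. Now set

$$\Xi=\Xi_0+t\big(\Xi_0-\operatorname{diag}(\bar\gamma_k)\big)$$

for small $t>0$. The perturbation has zero diagonal and is positive definite on the eigenspace of $\Xi_0$ for eigenvalue one. All three properties follow.

### B. User Beams and Channels

For $W=[w_1,\ldots,w_K]$, let $z_1,\ldots,z_{2K}$ be the real and imaginary parts of the responses of its columns. For generic $W$,

$$\text{the functions }[z_i,v_l]\text{ and }[v_i,v_l]\ (\text{the latter for }i\le l)\text{ are linearly independent.} \tag{S5}$$

Since (S5) is the nonvanishing of some minor, it suffices to find one solution with complex-valued $z_i$. Choose a complex basis of $\mathcal V$ whose responses have distinct highest frequencies $y_1,\ldots,y_n$. For $z=e^{\mathrm jx\omega}$, the bracket with the $l$th basis element has highest frequency $x+y_l$, because $\kappa-xy_l\ne0$.

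Select the $z_i$ successively, starting from the independent functions $[v_i,v_l]$. The span already constructed has dimension at most $2Kn+n^2$, so its elements have at most that many different highest frequencies. At most $n(2Kn+n^2)<N$ values of $x$ cause a coincidence. Any other value among $x_1,\ldots,x_N$ adds $n$ independent functions. This proves the claim.

The matrices $W$ for which $W^HGW$ is nonsingular with $g$ negative eigenvalues form a nonempty open set. Choose one satisfying (S5). Right multiplication by an invertible matrix preserves (S5), so we may arrange that

$$W^HGW=\Xi-\Xi^2 .$$

Define $\widetilde H=GW(I-\Xi)^{-1}$ and $G_s=G+\widetilde H\widetilde H^H$. Then

$$\widetilde H^HW=\Xi,\qquad \widetilde H^HV=0,\qquad G_sW=\widetilde H .$$

The spaces $\operatorname{range}W$ and $\ker\widetilde H^H$ are complementary. They are orthogonal with respect to both $G$ and $G_s$. On the first, $G_s$ has matrix $\Xi\succ0$. On the second, the forms of $G_s$ and $G$ agree and are PSD, because $\operatorname{range}W$ carries the entire negative index of $G$. Hence $G_s\succeq0$ and $\ker G_s=\mathcal V$.

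Since $\tilde h_k=G_sw_k$ and $w_k^HG_sw_k=\bar\gamma_k$, Cauchy–Schwarz gives

$$G_k:=G_s-\bar\gamma_k^{-1}\tilde h_k\tilde h_k^H\succeq0,\qquad \ker G_k=\mathcal V\oplus\mathbb Cw_k .$$

Set $h_k=\sigma_k\tilde h_k/\sqrt{d_k}$ and $\mu_k=d_k/\sigma_k^2$. The matrices $G_s$ and $G_k$ are then those in (8).

Consider the design with user beams $w_k$ and probing covariance $VV^H$. It satisfies (4) with equality, since $\bar\gamma_k-[\Xi^2]_{kk}=d_k$. Let $Q^\circ$ be its total covariance, and put $P=\operatorname{tr}Q^\circ$. Removing the probing beams preserves (4), so the power margin is strict.

### C. Target Posteriors

Let $M=2N-1$ and $\bar\omega_m=2\pi(m-N)/M$ for $m=1,\ldots,M$. For trigonometric polynomials $y$ of degree less than $N$,

$$\langle\rho y\rangle=\frac1M\sum_m\rho(\bar\omega_m)\,y(\bar\omega_m).$$

The $M$ evaluations form a basis of the dual space.

Give $\theta_m$ a narrow Gaussian posterior centered at $\arcsin(\bar\omega_m/\pi)$. By continuity, the functionals $\mathcal E_m$ also form a basis, and $\langle\rho y\rangle=\sum_m\vartheta_m\mathcal E_m(y)$ with all $\vartheta_m>0$.

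Take independent zero-mean proper Gaussian gains. For a small $\epsilon>0$, their variances can be chosen so that

$$\frac{A_m}{\big(I_m+A_m\mathcal E_m(\kappa p_{Q^\circ}+q_{Q^\circ})\big)^2}=\epsilon\vartheta_m .$$

This is possible because the left side is continuous in $A_m$, zero at $A_m=0$, and positive for $A_m>0$.

By (3) and (S1), $\nabla\Psi(Q^\circ)+\epsilon\kappa I=\epsilon G$. The design therefore satisfies the optimality conditions of (5), with power multiplier $\epsilon\kappa$ and SINR multipliers $\epsilon\mu_k$. It is optimal, and its rank is $K+s_2$.

### D. Rank of Every Optimum

Let $\widetilde Q$ be any optimal total covariance, and realize it by Lemma 2. Complementary slackness holds with the same multipliers. Thus the user beams have the form $a_kw_k+\tilde v_k$ with $\tilde v_k\in\mathcal V$, the probing range lies in $\mathcal V$, and (4) holds with equality. These equalities read

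$$\bar\gamma_k|a_k|^2-\sum_l\Xi_{kl}^2|a_l|^2=d_k .$$

The coefficient matrix has nonpositive off-diagonal entries and positive row sums $d_k$. It is strictly diagonally dominant, as in the uniqueness proof of [2, Thm. 2]. Hence $|a_k|=1$. After changing the beam phases,

$$\widetilde Q=WW^H+\sum_k(w_k\tilde v_k^H+\tilde v_kw_k^H)+VSV^H,\qquad S\succeq0 .$$

The objective (3) is strictly convex in the $M$ values $\mathcal E_m(\kappa p_Q+q_Q)$, so all optima share these values. The $\mathcal E_m$ form a basis, and therefore $\kappa p_{\widetilde Q}+q_{\widetilde Q}=\kappa p_{Q^\circ}+q_{Q^\circ}$. Written out, this is

$$2\sum_k\big([\Re f_{w_k},\Re f_{\tilde v_k}]+[\Im f_{w_k},\Im f_{\tilde v_k}]\big)+\sum_{i,l}[\Re S-I]_{il}\,[v_i,v_l]=0 .$$

By (S5), every $\tilde v_k$ is zero and $\Re S=I$. Consequently,

$$n=\operatorname{rank}(S+\bar S)\le2\operatorname{rank}S .$$

The columns of $W$ and $V$ are independent, so

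$$\operatorname{rank}\widetilde Q=K+\operatorname{rank}S\ge K+\lceil s_2/2\rceil=K+s_1 .$$

Together with the first two statements of Theorem 3, this shows that the smallest and largest optimal ranks are exactly $K+s_1$ and $K+s_2$. ∎
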